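\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[margin=2.65cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Amax}{A_{\max}}
\newcommand{\sA}{\mathsf A}
\newcommand{\sN}{\mathsf N}
\newcommand{\tr}{\mathsf t}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\re}{\operatorname{Re}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Calibrating Price Dynamics beyond the Bid Cap:\\
Exact Minimax Risk from Lost Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agency whose bids are capped never observes a clearing price above the cap. We ask how accurately it can nevertheless calibrate the price dynamics in that region. The price is a diffusion with known constant volatility, the $m$-th derivative of its drift is bounded by $L$, and $n$ independent campaigns are recorded. We prove that the minimax error for the drift at distance $x$ above the cap is asymptotic to
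\[
K_mL\Big(\frac{\pi x}{2\log(nx^{2m+1})}\Big)^m
\]
whenever $x$ stays bounded and $nx^{2m+1}\to\infty$, where $K_m$ is Favard's constant. Closer to the cap, the error has the uncensored order $n^{-m/(2m+1)}$. For Lipschitz drifts and fixed $x>0$, it is asymptotic to $\pi^2Lx/(4\log n)$. The upper bound uses only the win/loss record of a constant bid. The lower bound holds even if every price below the cap is disclosed. The proofs rest on a sharp stability estimate for the nonlinear map from the drift to the durations of losing spells.
\end{abstract}

\section{Introduction}

In real-time bidding, an agency learns about the market by trading in it. Gamrani and Pham \cite{GP} describe this situation with a diffusion model for the clearing price, which is revealed when an auction is won. Bids cannot exceed a cap $\Amax$, and the coefficients of the diffusion are fitted to past campaigns. Their calibration bound is finite-dimensional and takes identifiability as a hypothesis. In their calibration experiment, past prices are assumed to be observed.

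The cap creates an obstacle that no choice of bids removes. Prices above $\Amax$ are never paid, so they never enter the agency's records. If successive prices were independent, the records would determine the probability of exceeding the cap and nothing more about that region. A diffusion, however, has to come back, and the time it takes depends on the drift along the way. This suggests a question: \emph{how far above its cap can the agency see, and with what precision?} We determine the order of the best possible error at every bounded distance from the cap, and its exact constant outside a shrinking boundary layer.

\paragraph{Related work.}
Non-identification beyond a censoring boundary with independent bids is discussed in \cite{MXZ}. For diffusions, drift estimation from independent paths is studied in \cite{CG}. Huang \cite{Huang} treats censored paths, with a lower bound that is the full-observation one and does not measure the loss caused by censoring. Exit data from starting points that range over the interval of interest are considered in \cite{NV,exit}. In our problem, no path is started or observed near the target point.

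Uniqueness from exact data is classical. By Krein's theory of strings, the law of excursion lengths determines a diffusion up to a change of space variable \cite{KW}. Bal and Chou \cite{BC} give uniqueness results for first-exit times, and Fok and Chou \cite{FC} study numerical reconstruction. Quantitative results for neighboring inverse problems are logarithmic. They include the stability estimates of Daud\'e, Kamran and Nicoleau \cite{DKN}, based on Weyl functions, and the bounds of Abraham and Nickl \cite{AN} for the statistical Calder\'on problem, which match up to the exponent of the logarithm. A resolution proportional to depth divided by the logarithm of the signal-to-noise ratio is known, on physical grounds, in thermography \cite{Bur}. Exact constants are available in linear severely ill-posed problems such as deconvolution \cite{BT}. We know of no earlier minimax rate or constant for a drift beyond a censoring threshold.

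\paragraph{Statistical and methodological contributions.}
Theorem~\ref{thm:main} gives the minimax risk and describes its passage from a polynomial rate at the cap to a logarithmic rate beyond it. It also shows that a constant bid with win/loss feedback is, to leading order, as informative about the hidden drift as any capped bidding strategy with price feedback.

Several ingredients are borrowed. The Riccati equation for a reflection coefficient comes from layer stripping \cite{SWG}, and our Laplace representation is an analogue for drifts of Simon's $A$-function \cite{Simon}. Oscillations on a logarithmic scale are used for Laplace inversion in \cite{MP}. The reduction of a minimax problem to a modulus of continuity follows \cite{DL}. The new steps are a stability estimate with the sharp constant for the nonlinear problem, and a pair of drifts that attains it.

Section~\ref{sec:problem} states the problem and the result. Section~\ref{sec:spells} relates the hidden drift to losing spells. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds, and Section~\ref{sec:conclusion} discusses their interpretation. Two analytic proofs are placed in the appendices.

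\section{The calibration problem under a bid cap}
\label{sec:problem}

We describe two observation schemes, one poorer and one richer than the agency's usual feedback, and then state a result common to both.

\subsection{Price dynamics and information}

The clearing price solves
\[
dS_t=\mu(S_t)\,dt+\sigma\,dW_t,\qquad S_0=s_0\le\Amax,
\]
where $\sigma>0$ is known. Fix an integer $m\ge1$ and constants $L,M>0$. The drift belongs to
\[
\Sigma=\big\{\mu\in C^{m-1}(\R):\ \mu^{(m-1)}\text{ is $L$-Lipschitz},\ \
|\mu(s)|\le M(1+|s-\Amax|)\big\}.
\]
For suitable $L$ and $M$, this class contains any given Ornstein--Uhlenbeck drift. The agency runs $n$ independent campaigns of fixed length $T$. For each one, it observes either
\begin{enumerate}
\item[(W)] the indicators $\mathbf 1_{\{S_t\le\Amax\}}$, $t\in[0,T]$; or
\item[(P)] these indicators and the censored prices $\min(S_t,\Amax)$, $t\in[0,T]$.
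\end{enumerate}
Scheme (W) is the win/loss record of the constant bid $\Amax$. Under (P), the outcome of any bid $\alpha_t\le\Amax$ can be computed, together with the price if the bid wins. Any strategy that computes its bids from past outcomes and independent randomization can therefore be replayed on (P).

We call $x\ge0$ the \emph{depth} of the price $\Amax+x$. The minimax risk at that depth is
\[
\mathcal R_n(x)=\inf_{\widehat\mu}\sup_{\mu\in\Sigma}
\E_\mu\big|\widehat\mu-\mu(\Amax+x)\big|,
\]
where the infimum is over estimators based on the chosen scheme.

\subsection{Estimation error as a function of depth}

Define
\begin{equation}\label{eq:h}
b=b_n=n^{-1/(2m+1)},\qquad
h(x)=h_n(x)=\frac{x+b}{1+\log(1+x/b)}.
\end{equation}
Favard's constants are $K_m=\frac4\pi\sum_{j\ge0}(-1)^{j(m+1)}(2j+1)^{-m-1}$. In particular, $K_1=\pi/2$ and $K_2=\pi^2/8$.

\begin{theorem}\label{thm:main}
Fix $D>0$. The following statements hold under each of the schemes \textup{(W)} and \textup{(P)}.
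\begin{enumerate}
\item[(a)] There are $C$ and $n_0$ such that, for all $n\ge n_0$ and $x\in[0,D]$,
\[
C^{-1}h_n(x)^m\le\mathcal R_n(x)\le C\,h_n(x)^m.
\]
\item[(b)] If $x_n\in(0,D]$ and $N_n:=nx_n^{2m+1}\to\infty$, then
\[
\mathcal R_n(x_n)=(1+o(1))\,K_mL\Big(\frac{\pi x_n}{2\log N_n}\Big)^m .
\]
\end{enumerate}
\end{theorem}

In the regime of (b), we have $h_n(x_n)\sim(2m+1)x_n/\log N_n$. The leading term in (b) does not involve $\sigma$, $T$, $M$ or $s_0$.

\begin{example}[Lipschitz drifts]
Take $m=1$, the spatial regularity assumed in \cite{GP}. Up to depths of order $n^{-1/3}$, the risk has order $n^{-1/3}$. At a fixed depth $x>0$,
\[
\mathcal R_n(x)\sim\frac{\pi^2Lx}{4\log n}.
\]
By comparison, extrapolation from exact knowledge of the drift below the cap has a worst-case error that stays bounded away from zero.
\end{example}

\begin{remark}
Some knowledge of the volatility is necessary. A smooth increasing change of variable that fixes $(-\infty,\Amax]$ alters both coefficients above the cap and leaves the data unchanged; see also \cite{BC}.
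\end{remark}

Replacing $S_t$ by $S_{t/\sigma^2}-\Amax$ divides both $L$ and the risk by $\sigma^2$. From now on, we therefore take $\sigma=1$ and $\Amax=0$. Constants $C$ may change from line to line. They never depend on $n$, on the depth within its fixed range, or on the drift within $\Sigma$.

\section{Losing spells and the hidden drift}
\label{sec:spells}

A losing spell is an excursion of $S$ above zero. We express the law of its duration through a Laplace transform in the depth variable.

\subsection{Excursions above the cap}

Let $\Lambda$ be the semimartingale local time of $S$ at zero. Indexed by $\Lambda$, the excursions form a Poisson point process, stopped at the first infinite excursion if there is one. Let $\nu_\mu$ be the intensity on $(0,\infty]$ of the durations of positive excursions, and put $F_\mu(t)=\nu_\mu((t,\infty])$.

Let $\cK=\{\kappa\ne0:|\arg\kappa|<\pi/4\}$. For $\kappa\in\cK$ and $y\ge0$, write $z=\kappa^2/2$ and $U(y)=\E[e^{-z\tau_0}\mid S_0=y]$, where $\tau_0$ is the hitting time of zero. Then $U''+2\mu U'=\kappa^2U$ and
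\begin{equation}\label{eq:w}
w_\mu(\kappa):=-U'(0+)=2\int(1-e^{-zt})\,\nu_\mu(dt)
=\kappa^2\int_0^\infty e^{-zt}F_\mu(t)\,dt.
\end{equation}
These facts are standard for real $z>0$, see \cite{PY} and \cite[Chapter XII]{RY}, and extend by analyticity. For zero drift, $w_0(\kappa)=\kappa$ and $\nu_0(dt)=(8\pi t^3)^{-1/2}dt$. Since $\re w_\mu\ge0$, we have
\begin{equation}\label{eq:R}
|w_\mu+\kappa|\ge|\kappa|/\sqrt2,\qquad\text{and}\qquad
R_\mu(\kappa):=\frac{w_\mu(\kappa)-\kappa}{w_\mu(\kappa)+\kappa}
\ \text{ is analytic on }\cK.
\end{equation}

\subsection{A Laplace representation}

Write $\cL f(\kappa)=\int_0^\infty e^{-2\kappa y}f(y)\,dy$. Let $\mathcal T_k$ be the set of rooted plane trees with $k$ internal vertices, each having two children. There are at most $4^k$ such trees, and each has $2k+1$ vertices.

Given $\tr\in\mathcal T_k$, attach a variable $r_v\ge0$ to each vertex. Let $s_v$ be the sum of these variables along the path from the root to $v$, endpoints included. The map $(r_v)\mapsto(s_v)$ has determinant one, and
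\begin{equation}\label{eq:signs}
\sum_vr_v=\sum_{v\text{ leaf}}s_v-\sum_{v\text{ internal}}s_v.
\end{equation}
For $k\ge1$ and a family $(f_v)$ of functions on $[0,\infty)$, set
\[
I_\tr[(f_v)](y)=\int_{\{r\ge0,\ \sum_vr_v=y\}}\prod_vf_v(s_v).
\]
The measure is Lebesgue measure in any $2k$ of the $r_v$ or, equivalently by \eqref{eq:signs}, in any $2k$ of the $s_v$. Its mass is $y^{2k}/(2k)!$, and all the $s_v$ lie in $[0,y]$. Define the odd nonlinear maps
\[
\sN f=\sum_{k\ge1}(-1)^k\sum_{\tr\in\mathcal T_k}I_\tr[f,\dots,f],
\qquad \sA f=f+\sN f.
\]

\begin{lemma}\label{lem:series}
Let $f,f_1,f_2$ be measurable functions on $[0,\infty)$, bounded by $B>0$.
\begin{enumerate}
\item[(i)] Both $|\sA f(y)|$ and $|\sN f(y)|$ are at most $Be^{2By}$. If $\re\kappa\ge2B$, then $|\cL\sA f(\kappa)|\le1/3$.
\item[(ii)] If $f_1$ and $f_2$ are $B$-Lipschitz on $[0,Y]$, there is $C_1=C_1(B,Y)$ such that
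\[
|\sN f_1(y)-\sN f_2(y)|\le C_1\sup_{r\le y}\Big|\int_0^r(f_1-f_2)\Big|,
\qquad 0\le y\le Y.
\]
\item[(iii)] If $\mu\in\Sigma$ and $f=\mu$ on $[0,Y]$, then
\[
|R_\mu(\kappa)-\cL\sA f(\kappa)|\le5e^{-Y\re\kappa},
\qquad\kappa\in\cK,\quad\re\kappa\ge5B.
\]
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app:series}. Taking $f=\mu\mathbf 1_{[0,1]}$ shows that $|R_\mu(\kappa)|\le1/2$, and hence $w_\mu(\kappa)\le3\kappa$, for large real $\kappa$, uniformly on $\Sigma$. By \eqref{eq:w}, $2(1-e^{-1})F_\mu(2/\kappa^2)\le w_\mu(\kappa)$. Since $F_\mu$ is nonincreasing,
\begin{equation}\label{eq:tail}
F_\mu(t)\le C\max(t^{-1/2},1),\qquad t>0.
\end{equation}

\section{Drift estimation and stability}
\label{sec:upper}

The estimator matches the empirical tail of the losing spells to $F_\mu$. We first quantify what such a match implies for the drift.

\subsection{A sharp stability estimate}

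For two functions on $(0,T/2)$, let
\[
d_n(F,\widetilde F)^2=n\int_0^{T/2}
\frac{|F(t)-\widetilde F(t)|^2}{\sqrt t\,\big(1+\log^2(t/b^2)\big)}\,dt.
\]
The weight is chosen so that the sampling error is of order one.

\begin{proposition}\label{prop:stability}
For $\mu_1,\mu_2\in\Sigma$, write $d=d_n(F_{\mu_1},F_{\mu_2})$.
\begin{enumerate}
\item[(i)] There are $C$ and $n_0$ such that, for $n\ge n_0$ and all such pairs,
\[
|\mu_1(x)-\mu_2(x)|\le C(1+d)\,h_n(x)^m,\qquad0\le x\le D.
\]
\item[(ii)] Let $x_n$ be as in Theorem~\ref{thm:main}(b). For each fixed $\lambda>0$,
\[
\sup_{\mu_1,\mu_2\in\Sigma:\ d\le\lambda}|\mu_1(x_n)-\mu_2(x_n)|
\le(2K_mL+o(1))\Big(\frac{\pi x_n}{2\log N_n}\Big)^m.
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:stability}. It shows that, after rescaling around $x_n$, the difference $\mu_1-\mu_2$ has in the limit no frequency below $2\log N_n/(\pi x_n)$. The constant then comes from the Bohr--Favard inequality in the form of \cite{Hor}: if $f$ is bounded on $\R$, $f^{(m-1)}$ is Lipschitz, and the distributional Fourier transform of $f$ vanishes on $(-1,1)$, then
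\begin{equation}\label{eq:favard}
\|f\|_\infty\le K_m\|f^{(m)}\|_\infty.
\end{equation}
Our convention is $\widehat f(\omega)=\int e^{-i\omega s}f(s)\,ds$.

\subsection{A minimum-distance estimator}

In campaign $j$, let $\Lambda^j$ be the local time accumulated by time $T/2$. For $0<t<T/2$, let $Z^j(t)$ count the losing spells that begin by time $T/2$ and last longer than $t$. Both are observable under (W). Indeed, $\Lambda^j=\lim_{t\downarrow0}\sqrt{2\pi t}\,Z^j(t)$ almost surely for Brownian motion \cite[Chapter XII]{RY}, and hence for every $\mu\in\Sigma$ by Girsanov's theorem. Set
\[
\widehat F(t)=\frac{\sum_jZ^j(t)}{\sum_j\Lambda^j},\qquad
\widehat d=d_n(\widehat F,F_\mu).
\]

\begin{lemma}\label{lem:sampling}
There is $q>0$ such that the event $\mathcal G=\{\sum_j\Lambda^j\ge qn/2\}$ satisfies
\[
\mathbb P_\mu(\mathcal G^c)\le e^{-q^2n/2},\qquad
\E_\mu\big[\widehat d^{\,2}\,\mathbf 1_{\mathcal G}\big]\le C,\qquad\mu\in\Sigma.
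\]
\end{lemma}

\begin{proof}
For large $r$, the event $\{\Lambda_{T/2}\ge1,\ \sup_{t\le T/2}|S_t|<r\}$ has positive Wiener measure. The drifts are uniformly bounded on $[-r,r]$. Girsanov's theorem and Cauchy--Schwarz therefore give $\mathbb P_\mu(\Lambda^j\ge1)\ge q>0$. The first claim follows from Hoeffding's inequality.

Tanaka's formula and linear growth give $\E_\mu\Lambda^j\le C$. Moreover, $\Lambda^j$ is a stopping time for the excursion process. By optional stopping for a compensated Poisson process, $Z^j(t)-F_\mu(t)\Lambda^j$ has mean zero and variance $F_\mu(t)\E_\mu\Lambda^j$. Independence and \eqref{eq:tail} yield $\E_\mu[|\widehat F(t)-F_\mu(t)|^2\mathbf 1_{\mathcal G}]\le C/(n\sqrt t)$. Finally, $\int_0^\infty t^{-1}(1+\log^2(t/b^2))^{-1}dt=\pi$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
It suffices to treat (W). Fix $\lambda\ge1$. On $\mathcal G$, define
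\[
\mathcal C=\Big\{\eta\in\Sigma:\ d_n(\widehat F,F_\eta)
<\inf_{\eta'\in\Sigma}d_n(\widehat F,F_{\eta'})+\lambda\Big\},\qquad
\widehat\mu(x)=\frac12\Big(\inf_{\eta\in\mathcal C}\eta(x)+\sup_{\eta\in\mathcal C}\eta(x)\Big).
\]
These extrema are taken over a compact metric space (for locally uniform convergence) and involve jointly Borel functions, so they are universally measurable. On $\mathcal G^c$, put $\widehat\mu=0$. This event contributes an exponentially small amount to the risk.

On $\mathcal G$, each $\eta\in\mathcal C$ satisfies $d_n(F_\eta,F_\mu)\le2\widehat d+\lambda$. Proposition~\ref{prop:stability}(i) gives
\begin{equation}\label{eq:simultaneous}
|\widehat\mu(x)-\mu(x)|\le C(\lambda+\widehat d\,)\,h(x)^m
\qquad\text{for all }x\in[0,D].
\end{equation}
With $\lambda=1$, Lemma~\ref{lem:sampling} proves the upper bound in (a).

If $\widehat d<\lambda$, then $\mu\in\mathcal C$, and any two members of $\mathcal C$ have tails at distance at most $4\lambda$. The error of the midpoint is then at most half the supremum in Proposition~\ref{prop:stability}(ii), with $4\lambda$ in place of $\lambda$. By \eqref{eq:simultaneous} and Lemma~\ref{lem:sampling}, the event $\mathcal G\cap\{\widehat d\ge\lambda\}$ contributes at most $Ch(x_n)^m/\lambda$. Thus
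\[
\limsup_n\ \mathcal R_n(x_n)\Big(\frac{2\log N_n}{\pi x_n}\Big)^m\le K_mL+\frac C\lambda.
\]
Letting $\lambda\to\infty$ completes the proof.
\end{proof}

\section{Limits of calibration: indistinguishable markets}
\label{sec:lower}

We now construct two drifts that differ at depth $x$ and generate almost the same data under (P). A linearized construction would not suffice. At fixed depth, its remainder would be a power of $1/\log n$, far above the noise level. We therefore prescribe $\sA\mu$ and solve for $\mu$ exactly.

\subsection{Construction of the drifts}

Let $x=x_n$ and $N=N_n$ be as in Theorem~\ref{thm:main}(b). Fix $\gamma>2/\pi$ and $\varepsilon\in(0,1/2)$, and put
\[
\Omega=\gamma\log N,\qquad h_*=x/\Omega.
\]
Then $\Omega\to\infty$ and $h_*\to0$. The $2\pi$-periodic function with mean zero and $m$-th derivative $\operatorname{sign}\sin$ has maximum $K_m$. Translating it, taking a Fej\'er mean and multiplying by $1-\varepsilon$ gives a real trigonometric polynomial
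\[
\psi(s)=\sum_{1\le|j|\le J}c_je^{ijs},\qquad
\|\psi^{(m)}\|_\infty\le1-\varepsilon,\qquad\psi(0)\ge(1-2\varepsilon)K_m.
\]
Let $a(y)=0$ for $y\le0$, and
\begin{equation}\label{eq:a}
a(y)=Lh_*^m\,\psi(\Omega\log u)\,u^{m+1}e^{1-u},\qquad u=y/x>0.
\end{equation}

\begin{lemma}\label{lem:construction}
For large $n$, there is an integrable function $\mu$, vanishing on $(-\infty,0]$, such that $\pm\mu\in\Sigma$,
\[
\mu(x)\ge\big((1-2\varepsilon)K_mL-o(1)\big)h_*^m,
\qquad\text{and}\qquad R_{\pm\mu}=\pm\cL a\ \text{ on }\cK.
\]
\end{lemma}

\begin{proof}
Write $[f]=\max(\|f\|_1,\|f\|_\infty)$. Consider the Banach space of functions $f\in C^m(\R)$ that vanish on $(-\infty,0]$ and have finite norm
\[
\|f\|=\sum_{j=0}^m\frac{h_*^j}{j!}\,[f^{(j)}].
\]
Integration in the variables $s_v$ gives $[I_\tr[(f_v)]]\le\prod_v[f_v]$.

To differentiate $I_\tr$, eliminate the root variable $r_{\rm root}$. Its positivity constraint can be dropped, because $f_{\rm root}$ vanishes on $(-\infty,0]$. The domain of integration is then independent of $y$, and each $s_v$ is $y$ minus a sum of the remaining variables. Leibniz's rule gives
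\[
\frac1{j!}\,I_\tr[(f_v)]^{(j)}=\sum_{\sum_vj_v=j}I_\tr\big[(f_v^{(j_v)}/j_v!)\big],
\qquad\text{hence}\qquad\|I_\tr[(f_v)]\|\le\prod_v\|f_v\|.
\]
On the ball of radius $r\le1/4$, the map $\sN$ is therefore bounded by $Cr^3$ and is $Cr^2$-Lipschitz.

Differentiating \eqref{eq:a} shows that $a\in C^m(\R)$, $\|a\|\le Ch_*^m$, and
\[
a^{(m)}(y)=L\,\psi^{(m)}(\Omega\log u)\,ue^{1-u}+O(1/\Omega)
\]
uniformly in $y>0$. The contraction principle provides a solution of $\mu=a-\sN\mu$ with $\|\mu-a\|\le Ch_*^{3m}$. This proves the bound on $\mu(x)$. Since $ue^{1-u}\le1$, it also gives $\|\mu^{(m)}\|_\infty\le(1-\varepsilon)L+o(1)$ and $\|\mu\|_\infty\to0$. Hence $\pm\mu\in\Sigma$ for large $n$.

Finally, $\sA(\pm\mu)=\pm a$. Letting $Y\to\infty$ in Lemma~\ref{lem:series}(iii) gives $R_{\pm\mu}=\pm\cL a$ for large $\re\kappa$. Both sides are analytic on $\cK$.
\end{proof}

\subsection{Distance between the observed laws}

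\begin{lemma}\label{lem:tv}
Let $P^n_\mu$ be the law of $n$ campaigns under \textup{(P)}. For the drifts of Lemma~\ref{lem:construction}, $\|P^n_{\pm\mu}-P^n_0\|_{\rm TV}\to0$.
\end{lemma}

\begin{proof}
We treat $+\mu$; the other sign is identical. From \eqref{eq:a},
\[
\cL a(\kappa)=eLh_*^mx\sum_jc_j\,\Gamma(m+2+ij\Omega)\,(1+2\kappa x)^{-m-2-ij\Omega}.
\]
Stirling's formula gives $|\Gamma(m+2+it)|\le C|t|^{m+3/2}e^{-\pi|t|/2}$ for $|t|\ge1$. On $\cK$, we have $|(1+2\kappa x)^{-it}|\le e^{\pi|t|/4}$. Consequently,
\[
|R_\mu(\kappa)|+|\kappa R_\mu'(\kappa)|\le\frac{C\beta}{(1+x|\kappa|)^3},
\qquad\beta:=x^{m+1}\Omega^{5/2}e^{-\pi\Omega/4}\longrightarrow0.
\]
Since $w_\mu-\kappa=2\kappa R_\mu/(1-R_\mu)$, differentiation of \eqref{eq:w} in $z$ yields
\[
\Phi(z):=\int te^{-zt}(\nu_\mu-\nu_0)(dt)
=\frac1\kappa\,\partial_\kappa\Big(\frac{\kappa R_\mu}{1-R_\mu}\Big),
\qquad|\Phi(z)|\le\frac{C\beta}{|\kappa|(1+x|\kappa|)^3}.
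\]
The diffusion is recurrent because $\mu$ is integrable, so $\nu_\mu$ has no mass at infinity. The function $\Phi$ is bounded and integrable on each line $\re z=\eta>0$. Hence $t(\nu_\mu-\nu_0)(dt)$ has a density $g$, and $e^{-\eta t}g(t)$ is square integrable.

Pitt's inequality \cite{Beck} states that $\int|f(t)|^2|t|^{-1/2}dt\le C\int|\widehat f(\omega)|^2|\omega|^{1/2}d\omega$ for $f\in L^2(\R)$. Apply it to $e^{-\eta t}g(t)\mathbf 1_{\{t>0\}}$, use $|\kappa|\ge|\omega|^{1/2}$ for $z=\eta+i\omega$, and let $\eta\downarrow0$. We obtain
\[
H^2:=\int\big(\sqrt{d\nu_\mu}-\sqrt{d\nu_0}\big)^2
\le\sqrt{8\pi}\int_0^\infty\frac{g(t)^2}{\sqrt t}\,dt
\le C\beta^2\int_\R\frac{|\omega|^{-1/2}\,d\omega}{(1+x|\omega|^{1/2})^6}
\le\frac{C\beta^2}x.
\]
Thus $nH^2\le CN\Omega^5e^{-\pi\Omega/2}\to0$, because $\gamma>2/\pi$.

It remains to pass from intensities to campaigns. Since $\mu=0$ on $(-\infty,0]$, the path up to $\tau_0$ and the process of negative excursions have the same joint law under the drifts $\mu$ and $0$. They are independent of the positive excursions. Let $\Lambda^*$ be the local time at which the total duration of negative excursions first exceeds $T$. It is a passage time of a fixed stable subordinator and has finite mean.

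The record (P) is a function of this common part and of the durations of positive excursions, indexed by local time in $[0,\Lambda^*]$. Given the common part, these durations form a Poisson process. The Hellinger affinity of two Poisson processes with intensities $\pi_1,\pi_2$ is $\exp(-\frac12\int(\sqrt{d\pi_1}-\sqrt{d\pi_2})^2)$; see \cite{Tak}. Affinity does not decrease under measurable maps and is multiplicative over campaigns. By Jensen's inequality, the affinity of $P_\mu^n$ and $P_0^n$ is at least
\[
\big(\E\,e^{-\Lambda^*H^2/2}\big)^n\ge\exp\big(-nH^2\,\E\Lambda^*/2\big)\longrightarrow1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
It suffices to treat (P). For any estimator, the sum of its risks at $\mu$ and $-\mu$ is at least $2\mu(x)\int\min(dP^n_\mu,dP^n_{-\mu})$. Lemmas~\ref{lem:construction} and~\ref{lem:tv} give
\[
\mathcal R_n(x_n)\ge\big((1-2\varepsilon)K_mL-o(1)\big)\Big(\frac{x_n}{\gamma\log N_n}\Big)^m.
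\]
Letting $\varepsilon\downarrow0$ and $\gamma\downarrow2/\pi$ proves (b).

If the lower bound in (a) failed, then $\mathcal R_n(x_n)/h_n(x_n)^m\to0$ along some sequence. By (b), $x_n/b$ is bounded along it, so $h_n(x_n)\le Cb$. Compare the zero drift with $\mu(s)=c_0b^mk((s-x_n)/b)$, where $k\in C_c^\infty(\R)$ and $k(0)=1$. For small $c_0>0$, this drift lies in $\Sigma$. The relative entropy between the laws of $n$ \emph{uncensored} paths is
\[
\frac n2\,\E_0\int_0^T\mu(S_t)^2\,dt\le Cc_0^2\,nb^{2m+1}=Cc_0^2.
\]
For small $c_0$, Pinsker's inequality and the same two-point argument give $\mathcal R_n(x_n)\ge c_0b^m/4$, a contradiction.
\end{proof}

\section{Discussion and conclusion}
\label{sec:conclusion}

The durations of losing spells allow consistent estimation of the drift at prices the agency never pays. Within distance $O(n^{-1/(2m+1)})$ of the cap, they achieve the order of error that is optimal even for uncensored paths. Farther away, the error is the $m$-th power of depth divided by a logarithm, with the explicit constant of Theorem~\ref{thm:main}.

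\paragraph{Operational implications.}
To leading order, keeping the same accuracy at twice a given depth requires squaring the number of campaigns. Randomizing bids below the cap, or obtaining the clearing prices of won auctions, does not change that order or its constant. A calibration that claims a polynomial rate well above the cap must therefore rely on more than finite smoothness, for instance on a parametric form. This matters when the agency evaluates a higher cap. It does not prevent the evaluation of a given strategy under the existing cap, which can be replayed on (P).

\paragraph{Limitations and outlook.}
We assume continuous monitoring, a time-homogeneous drift and known constant volatility. Seasonal drifts are not covered. Neither are the exploratory subcampaigns of \cite{GP}, in which unbounded Gaussian noise lets a capped bid win at every level of the latent price. The result is asymptotic, and convergence to the leading term may be slow. The estimator uses $m$, $L$ and $M$, and we make no claim about its computational cost.

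\appendix

\section{Proof of the Laplace Representation}
\label{app:series}

We prove Lemma~\ref{lem:series}.

\emph{Part (i).} The series for $\sA f(y)$ is dominated by $\sum_k4^kB^{2k+1}y^{2k}/(2k)!\le Be^{2By}$. Integrating term by term bounds $|\cL\sA f(\kappa)|$ by $\sum_k4^k(B/(2\re\kappa))^{2k+1}$, which is at most $1/3$ for $\re\kappa\ge2B$.

\emph{Part (ii).} Put $P(r)=\int_0^r(f_1-f_2)$ and $P^*=\sup_{r\le y}|P(r)|$. For $\tr\in\mathcal T_k$, telescoping writes the difference of the two tree integrals as a sum of $2k+1$ terms. Each has $f_1-f_2$ at one vertex $v$, and a function $g_u\in\{f_1,f_2\}$ at each other vertex $u$.

Choose a vertex $v'\ne v$. By \eqref{eq:signs}, there is a direction $e$ tangent to the simplex along which $s_v$ has speed $1$, $s_{v'}$ has speed $\pm1$, and the other $s_u$ are fixed. Every $r_u$ then has speed at most $2$ in absolute value. Let $\Psi=P(s_v)\prod_{u\ne v}g_u(s_u)$. The integrand of our term differs from $\partial_e\Psi$ by at most $P^*B^{2k}$. The simplex has $2k+1$ facets $\{r_u=0\}$, each of mass $y^{2k-1}/(2k-1)!$. By the divergence theorem, the term is at most
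\[
P^*B^{2k}\Big(2(2k+1)\frac{y^{2k-1}}{(2k-1)!}+\frac{y^{2k}}{(2k)!}\Big)
\]
in absolute value. Multiplying by $(2k+1)4^k$ and summing over $k\ge1$ proves (ii).

\emph{Part (iii).} By the strong Markov property, $|U|$ is nonincreasing. A zero of $U$ would force $U$ to vanish on a half-line, and hence everywhere by uniqueness for its differential equation. Thus $w(y)=-U'(y)/U(y)$ is defined, $\re w(y)\ge0$, and $w'=w^2-2\mu w-\kappa^2$. The function $R(y)=(w(y)-\kappa)/(w(y)+\kappa)$ satisfies $R(0)=R_\mu(\kappa)$, $|R|\le1+2\sqrt2<4$, and
\begin{equation}\label{eq:riccati}
R'=2\kappa R-\mu(1-R^2).
\end{equation}
Let $\bar R(y)=\cL\sA[f(y+\cdot)](\kappa)$, so that $|\bar R|\le1/3$. Splitting each tree at its root in the absolutely convergent series gives
\[
\bar R(y)=\int_0^\infty e^{-2\kappa r}f(y+r)\big(1-\bar R(y+r)^2\big)\,dr.
\]
Hence $\bar R$ also solves \eqref{eq:riccati} on $[0,Y]$. There,
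$(R-\bar R)'=\big(2\kappa+\mu(R+\bar R)\big)(R-\bar R)$,
and the coefficient has real part at least $2\re\kappa-5B\ge\re\kappa$. Since $|R(Y)-\bar R(Y)|\le5$, the claim follows. \qed

\section{Proof of the Stability Estimate}
\label{app:stability}

We prove Proposition~\ref{prop:stability}. Fix $0<\gamma<2/\pi$, and choose $\varepsilon\in(0,1/10)$ with $(\pi/4+4\varepsilon)\gamma<1/2$. Put
\[
\theta=\pi/4-\varepsilon,\qquad\vartheta=\pi/4+\varepsilon,\qquad
Y=\frac{16(D+1)}{\varepsilon\gamma}.
\]
By interpolation, there is a common bound $B$ for the size and the Lipschitz constant on $[0,Y]$ of all members of $\Sigma$. Set $f_i=\mu_i\mathbf 1_{[0,Y]}$ and
\[
\delta=f_1-f_2,\qquad\xi=\sN f_1-\sN f_2,\qquad\Delta=\delta+\xi.
\]
The drifts may depend on $n$, and we may assume $d<\infty$. Constants may now depend on $\gamma$ and $\varepsilon$.

\subsection{Low frequencies are controlled by the data}

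\begin{lemma}\label{lem:sector}
If $|\arg\kappa|\le\theta$ and $\re\kappa\ge5B$, then
\[
|\cL\Delta(\kappa)|\le Cd\,\frac{1+|\log(b|\kappa|)|}{\sqrt{n|\kappa|}}+Ce^{-Y\re\kappa}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:w} and \eqref{eq:R}, with $c_\theta=\frac12\cos2\theta>0$,
\[
|R_{\mu_1}-R_{\mu_2}|\le\frac{4|w_{\mu_1}-w_{\mu_2}|}{|\kappa|}
\le4|\kappa|\int_0^\infty e^{-c_\theta|\kappa|^2t}\,|F_{\mu_1}-F_{\mu_2}|\,dt.
\]
By \eqref{eq:tail}, the range $t\ge T/2$ contributes at most $Ce^{-c_\theta T|\kappa|^2/2}\le Ce^{-Y\re\kappa}$. By Cauchy--Schwarz, the remaining range contributes at most
\[
\frac{4|\kappa|d}{\sqrt n}\Big(\int_0^\infty e^{-2c_\theta|\kappa|^2t}\sqrt t\,
\big(1+\log^2(t/b^2)\big)\,dt\Big)^{1/2}.
\]
Rescale $t$ by $|\kappa|^2$ and apply Lemma~\ref{lem:series}(iii).
\end{proof}

Call a sequence $(x,\Omega)=(x_n,\Omega_n)$ \emph{admissible} if
\[
0<x\le D+1,\qquad N=nx^{2m+1}\to\infty,\qquad\Omega\sim\gamma\log N.
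\]
Then $x/\Omega\asymp h(x)$. Put $p=\varepsilon\Omega$ and
\[
\chi_n(s)=(ue^{1-u})^p,\qquad u=e^{s/\Omega}.
\]
We have $0<\chi_n\le1$, and $\chi_n\to1$ locally uniformly.

\begin{lemma}\label{lem:lowpass}
Let $\widehat\phi\in C_c^\infty(-1,1)$. Along any admissible sequence,
\[
\int_\R\Delta(xe^{s/\Omega})\,\phi(s)\chi_n(s)\,ds=o\big((1+d)\,h(x)^m\big).
\]
\end{lemma}

\begin{proof}
The integral equals $\int_0^\infty\Delta(xu)e^{-pu/2}G(u)\,du$, where
\[
G(\zeta)=\Omega\,\phi(\Omega\log\zeta)\,\zeta^{p-1}e^{p-p\zeta/2}.
\]
The function $\phi$ is entire, with $|\phi(s)|+|\phi'(s)|\le Ce^{|\operatorname{Im}s|}$. In the sector $|\arg\zeta|\le\vartheta$, we have $\re\zeta\ge|\zeta|/2$, so
\[
|G(\zeta)|+|G'(\zeta)|\le C\Omega^2e^{\vartheta\Omega+p}
\big(|\zeta|^{p-2}+|\zeta|^{p-1}\big)e^{-p|\zeta|/4}.
\]
For $p\ge2$, both $\Gamma(p)(4/p)^p$ and $\Gamma(p-1)(4/p)^{p-1}$ are at most $4^p$, and $4e<e^3$. The integral of $|G|+|G'|$ along either ray $\ell_\pm=e^{\pm i\vartheta}\R_+$ is therefore at most
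\[
G_*:=C\Omega^2e^{(\pi/4+4\varepsilon)\Omega}\le N^{1/2-\eta}
\]
for some $\eta>0$ and all large $n$.

Orient both rays outwards. For $u>0$, Cauchy's formula gives
\[
G(u)=\sum_\pm\frac{\pm1}{2\pi i}\int_{\ell_\pm}\frac{G(\zeta)}{u-\zeta}\,d\zeta.
\]
For $\zeta\in\ell_\pm$, the number $e^{\pm i\theta}\zeta$ is purely imaginary, so
$(u-\zeta)^{-1}=e^{\pm i\theta}\int_0^\infty\exp(-re^{\pm i\theta}(u-\zeta))\,dr$. Hence
\[
G(u)=\sum_\pm\int_0^\infty g_\pm(r)\exp(-re^{\pm i\theta}u)\,dr,\qquad
g_\pm(r)=\frac{\pm e^{\pm i\theta}}{2\pi i}\int_{\ell_\pm}G(\zeta)\exp(re^{\pm i\theta}\zeta)\,d\zeta.
\]
A direct bound and one integration by parts give $|g_\pm(r)|\le G_*/(1+r)$.

Since $|\Delta(y)|\le2Be^{2By}$ and $p\to\infty$, Fubini's theorem applies. The integral in the statement becomes
\[
\frac1x\sum_\pm\int_0^\infty g_\pm(r)\,\cL\Delta(\kappa_\pm(r))\,dr,
\qquad\kappa_\pm(r)=\frac{p/2+re^{\pm i\theta}}{2x}.
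\]
Here $|\arg\kappa_\pm|\le\theta$ and $(p+r)/(4x)\le\re\kappa_\pm\le|\kappa_\pm|\le(p+r)/x$. Also $\log(x/b)\le C\Omega$. Lemma~\ref{lem:sector} bounds the last expression by
\[
CG_*\Big(\frac{d\,\Omega}{\sqrt{nx}}+e^{-Yp/(4x)}\Big).
\]
Now $(nx)^{-1/2}=x^mN^{-1/2}$. For large $n$, the quantity $e^{-Yp/(8x)}$ is at most $N^{-1}$ by the choice of $Y$, and also at most $e^{-1/x}\le m!\,x^m$. The total is thus at most $C(1+d)\Omega N^{-\eta}x^m=o((1+d)(x/\Omega)^m)$.
\end{proof}

\subsection{The bound at all depths}

Fix a real $\phi_0$ as in Lemma~\ref{lem:lowpass}, with $\int\phi_0=1$. With $C_1$ from Lemma~\ref{lem:series}(ii), put $c=\max(2B,4C_1\|\phi_0\|_1)$ and $\ell=(\log n)^{-1/2}$. Define
\[
\rho(y)=\frac{h(y)^me^{cy}}{\max(D+1-y,\ell)^{2m}},\qquad
Q=\sup_{y\ge0}\frac{|\delta(y)|}{\rho(y)}<\infty.
\]
For large $n$, we have $\rho\ge(D+1)^{-2m}h^m$ everywhere and $\rho\le Ch^m$ on $[0,D+3/4]$. Part (i) will follow from
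\begin{equation}\label{eq:Q}
Q\le C(1+d)\qquad\text{for large }n.
\end{equation}

We need three properties of the weight. First, $\rho(y)\ge C^{-1}e^{cy}$ for $y\ge D+1-\ell$. By Lemma~\ref{lem:series}(i),
\begin{equation}\label{eq:far}
|\delta|+|\xi|\le C\rho\qquad\text{on }[D+1-\ell,\infty).
\end{equation}
Second, $h$ is nondecreasing, and hence so is $e^{-cy}\rho(y)$. By Lemma~\ref{lem:series}(ii),
\begin{equation}\label{eq:near}
|\xi(y)|\le C_1Q\min(y,1/c)\,\rho(y)\qquad\text{on }[0,D+1].
\end{equation}
In particular, $|\delta|+|\xi|\le C(1+Q)\rho$ everywhere. Third, along an admissible sequence,
\begin{equation}\label{eq:slow}
\frac{\rho(xe^{s/\Omega})}{\rho(x)}\to1\ \text{ locally uniformly},\qquad
\frac{\rho(xe^{s/\Omega})}{\rho(x)}\,\chi_n(s)\le C(1+|s|)^{2m}.
\end{equation}
To check this, note that $h(uy)\le uh(y)$ for $u\ge1$, and that $x/\Omega\le Ch(D+1)\le C\ell^2$. With $u=e^{s/\Omega}$, we obtain
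\begin{align*}
1\le\rho(xu)/\rho(x)&\le u^me^{cx(u-1)}(1+C\ell us)^{2m}&&(s\ge0),\\
1\le\rho(x)/\rho(xu)&\le u^{-m}e^{cx(1-u)}(1+C\ell|s|)^{2m}&&(s\le0).
\end{align*}
Moreover, $u^{3m}e^{c(D+1)u}(ue^{1-u})^p$ is bounded uniformly in $u\ge1$ and $p\ge c(D+1)+1$. This proves \eqref{eq:slow}.

Suppose that \eqref{eq:Q} fails. Then $Q/(1+d)\to\infty$ along some sequence of pairs with $n\to\infty$. Choose $x=x_n$ with $|\delta(x)|\ge Q\rho(x)/2$. By \eqref{eq:far}, $x<D+1-\ell$ for large $n$. We shall use the fact that a locally bounded sequence of functions with bounded $m$-th derivatives has a subsequence converging in $C^{m-1}_{\rm loc}$. After extraction, there are two cases.

\emph{Case 1: $x/b\to\infty$.} Take $\Omega=\gamma\log N$ and
\[
g_n(s)=\frac{\delta(x+xs/\Omega)}{Q\rho(x)}.
\]
On each compact set, $|g_n|\le1+o(1)$ by \eqref{eq:slow}, and $|g_n^{(m)}|\le C/Q\to0$. A subsequence therefore converges to a bounded polynomial on $\R$, that is, to a constant $g$. By the choice of $x$, $|g|\ge1/2$.

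Divide the conclusion of Lemma~\ref{lem:lowpass} for $\phi_0$ by $Q\rho(x)$. The result tends to zero. Since $\Omega(e^{s/\Omega}-1)\to s$, dominated convergence and \eqref{eq:slow} show that the contribution of $\delta$ tends to $g$. For fixed $s$, we have $xe^{s/\Omega}=x+O(\ell^2)\le D+1$ eventually. By \eqref{eq:near}, \eqref{eq:slow} and the reverse Fatou lemma, the contribution of $\xi$ has upper limit at most $C_1\|\phi_0\|_1/c\le1/4$ in absolute value. This is a contradiction.

\emph{Case 2: $x/b$ is bounded.} For $s\ge0$, take $g_n(s)=\delta(bs)/(Q\rho(0))$. Since $b\le\ell$ for large $n$,
\[
\rho(bs)/\rho(0)\le(1+s)^{3m}e^{cbs}.
\]
Again $|g_n^{(m)}|\le C/Q$ on compact sets. A subsequence converges to a polynomial $g$, which is nonzero because $|g_n(x/b)|\ge1/2$. By \eqref{eq:near}, $\xi(bs)/(Q\rho(0))\to0$ for each $s$. For fixed $k>0$, Lemma~\ref{lem:sector} and the identity $nb=b^{-2m}$ give
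\[
\int_0^\infty e^{-2ks}\Delta(bs)\,ds=b^{-1}\cL\Delta(k/b)=O\big((1+d)b^m\big)=o(Q\rho(0)).
\]
By dominated convergence, $\cL g(k)=0$ for all $k>0$. Thus $g=0$, again a contradiction.

This proves \eqref{eq:Q} and Proposition~\ref{prop:stability}(i).

\subsection{The sharp constant}

Consider any sequence of pairs with $d\le\lambda$, and let $x=x_n$ be as in part (ii). Take $\Omega=\gamma\log N$. By \eqref{eq:Q}, $Q$ is bounded. Arguing along subsequences, we may assume that $x$ converges. We first show that the nonlinear term is negligible:
\begin{equation}\label{eq:negligible}
\xi(xe^{s/\Omega})=o(h(x)^m)\qquad\text{for each }s\in\R.
\end{equation}
If $x\to0$, this follows from \eqref{eq:near} and \eqref{eq:slow}.

Otherwise, $h(x)\asymp1/\log n$. The functions $\Delta^*=(\log n)^m\Delta$ are uniformly bounded on $[0,D+3/4]$. Fix $0<y_1<y_2\le D+1/2$ and put $\Omega'=\gamma\log n$. Every sequence $(y_n,\Omega')$ with $y_n\in[y_1,y_2]$ is admissible. With $\chi_n$ formed from $\Omega'$, Lemma~\ref{lem:lowpass} therefore gives
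\[
\sup_{y\in[y_1,y_2]}\Big|\int_\R\Delta^*(ye^{s/\Omega'})\phi_0(s)\chi_n(s)\,ds\Big|\to0.
\]
Integrate over $y\in[y_1,y_2]$. For fixed $s$, a change of variable shows that
$\int_{y_1}^{y_2}\Delta^*(ye^{s/\Omega'})\,dy-\int_{y_1}^{y_2}\Delta^*\to0$.
Dominated convergence, justified by \eqref{eq:slow}, yields $\int_{y_1}^{y_2}\Delta^*\to0$. Since $\Delta^*$ is uniformly bounded, it follows that $\int_0^y\Delta^*\to0$ uniformly for $y\le D+1/2$.

Let $P^*(y)=\sup_{r\le y}|\int_0^r\delta|$. The identity $\delta=\Delta-\xi$ and Lemma~\ref{lem:series}(ii) imply
\[
P^*(y)\le o\big((\log n)^{-m}\big)+C_1\int_0^yP^*(r)\,dr,\qquad y\le D+1/2.
\]
Gronwall's lemma gives $|\xi|\le C_1P^*=o((\log n)^{-m})$ on this interval. This proves \eqref{eq:negligible}.

Finally, set $g_n(s)=(\Omega/x)^m\delta(x+xs/\Omega)$. On each compact set, for large $n$, we have $|g_n^{(m)}|\le2L$. By \eqref{eq:Q} and \eqref{eq:slow}, we also have $|g_n|\le C$ there, with $C$ independent of the set. Every subsequence thus has a further subsequence converging to a bounded function $g$ with $\|g^{(m)}\|_\infty\le2L$.

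Lemma~\ref{lem:lowpass}, \eqref{eq:negligible} and dominated convergence give $\int g\phi=0$ whenever $\widehat\phi\in C_c^\infty(-1,1)$. Hence $\widehat g$ vanishes on $(-1,1)$, and \eqref{eq:favard} gives $|g(0)|\le2K_mL$. We conclude that
\[
\limsup_n\Big(\frac{\gamma\log N_n}{x_n}\Big)^m|\mu_1(x_n)-\mu_2(x_n)|\le2K_mL.
\]
The sequence of pairs was arbitrary. Letting $\gamma\uparrow2/\pi$ proves Proposition~\ref{prop:stability}(ii). \qed

\end{document}
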